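# Sharp Bounds on the Number of Turns for Stochastic Mapping of Interior Regions of a Square using Robotic Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many times the common velocity of a diffusing robotic ensemble must change before the robots' unlocalized observation counts identify a region of interest. We use exact data from the advection-diffusion model of Elamvazhuthi, Kuiper and Berman, with piecewise constant velocity in a rectangle with reflecting walls. We first prove a lower bound for squares, and for all rectangles whose squared side lengths have a rational ratio. For any finite family of constant-velocity deployments, released from points or from densities that are piecewise polynomial on polygons, every open subset of the room splits into two measurable regions with identical data for all time. We then consider regions at a positive distance from the walls. One turn in almost any direction distinguishes all such regions after a point release, and two such turns do so after an arbitrary release. Both numbers are optimal in the rectangles above. An axis-parallel lawnmower path distinguishes these regions by its third sweep. We also construct two-turn deployments that identify all regions, including those that touch the walls.

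## 1 Introduction

Advection-diffusion equations are a standard macroscopic description of large collectives of simple robots. Their coefficients correspond to commands that a supervisor can broadcast, so collective tasks become problems about a single partial differential equation (PDE). This approach has been used to plan coverage strategies [2] and to bound the performance of finite swarms [3].

Mapping is one such task. Existing methods estimate a field from robot positions observed in a subdomain [4], or track particles that move under a uniform input [5]. Elamvazhuthi, Kuiper and Berman [1] use much less information: their robots report only the times at which they are over the region of interest. From these data the authors reconstruct planar regions in simulations of a lawnmower path in a square. They prove that their regularized problem has a unique minimizer, and they point out that the underlying integral equation may have several solutions. This leaves open which motions make the data determine the region, and whether the lawnmower path is one of them.

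The closest theory concerns point sensors for the heat equation. Sakawa's rank condition [6] requires at least as many sensors as the largest eigenvalue multiplicity, so finitely many fail in a square; see also [7, Section 3.1]. That argument produces an invisible eigenfunction of one fixed operator. In the mapping problem, different velocities give different operators and boundary conditions, and the unknown is an indicator function. Moving sensors are known to outperform static ones for wave and plate equations [8, 9]. Here, however, it is the diffusing population that moves, and it does so against fixed walls.

We count the changes of velocity, or *turns*, that mapping requires. In a square, no finite number of constant-velocity deployments is enough, provided that the releases belong to a class that contains point masses and finite element densities. The worst-case error is then the same as with no data at all (Theorem 7). In contrast, one generic turn after a point release distinguishes all regions that avoid the walls, and two generic turns do so after any release (Theorem 12). Neither number can be lowered (Corollary 14). The same theorem settles uniqueness for the lawnmower path in this class of regions (Corollary 15). A separate argument treats regions that touch the walls (Theorem 13).

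Several ideas in the proofs come from elsewhere. The lower bound superposes lattices rotated by complex primes, a device used for the pyjama problem [10]. It compares unknowns with equations on an almost invariant set, as in Tamari's argument for the Ore condition [11]. We pass from smooth functions to indicators by convex integration, in the spirit of [12]. The resulting statement is an analogue of the tomography theorem of Gutmann, Kemperman, Reeds and Shepp [13]. The upper bound uses the fact, familiar from moving observations [9], that a moving frame splits repeated frequencies.

Sections 2 and 3 describe the task and its model, and Section 4 collects the spectral facts that we need. Section 5 proves the lower bound and Section 6 proves the uniqueness theorems. Section 7 combines them, and Section 8 concludes.

## 2 Task Description and Assumptions

### 2.1 Robot capabilities

The room is $\Omega=(0,L_1)\times(0,L_2)$. We call it *rational* if $L_1^2/L_2^2\in\mathbb Q$, as is the case for a square. The region of interest is a measurable set $\Gamma\subset\Omega$ with indicator $H_\Gamma$, and regions that differ by a null set are identified. A region or function is *interior* if it is supported in a compact subset of $\Omega$.

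The robots move independently, diffuse with coefficient $D>0$, and reflect at the walls. They record observations at a constant rate while they are in $\Gamma$.

### 2.2 Robot controllers

A *deployment* consists of a release and a schedule. The *release* is a probability measure $\mu$ on $\overline\Omega$. The *schedule* consists of times $0=t_0<\dots<t_{r+1}$ and a velocity $v^j$ on each *leg* $(t_j,t_{j+1})$. The increments $u^j=v^j-v^{j-1}\neq0$, for $1\le j\le r$, are the *turns*. A deployment without turns is *straight*, and we allow it to run forever.

A turn $u$ is *oblique* if $u_1u_2\ne0$. It is *nonresonant* if
$$u_1m_1/L_1+u_2m_2/L_2\neq0\qquad\text{for all } m\in\mathbb Z^2\setminus\{0\}.$$
Nonresonant turns are oblique, and only countably many directions are resonant.

For a compactly supported distribution $h$ and $\zeta\in\mathbb C^2$, write $\hat h(\zeta)=\langle h,e^{\zeta\cdot x}\rangle$. All dot products are bilinear. A release is *elementary* if $\hat\mu$ is a finite sum of terms $R_\kappa(\zeta)e^{\zeta\cdot\kappa}$, where $\kappa\in\mathbb R^2$ and $R_\kappa$ is a real rational function.

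Point masses are elementary, and direct integration shows that uniform densities on triangles are too. The required form is preserved by sums, derivatives and real shifts in $\zeta$. Hence every density that is piecewise of the form $p(x)e^{b\cdot x}$ on finitely many polygons, with $p$ a polynomial, is elementary.

## 3 Model of Ensemble Mapping

Following [1], the robot density $y$ solves
$$\partial_ty=D\Delta y-v(t)\cdot\nabla y\ \text{ in }\Omega,\qquad \mathbf n\cdot(D\nabla y-v(t)y)=0\ \text{ on }\partial\Omega,\qquad y(\cdot,0)=\mu .$$
Up to a known factor, the time derivative of the expected observation count is $KH_\Gamma$, where
$$(KH)(t)=\int_\Omega H(x)\,y(x,t)\,dx .$$
We call $KH$ the *data* of $H$.

**Problem 1 (Identifiability Problem).** Find the least number of turns for which the data determine $\Gamma$.

## 4 Mathematical Preliminaries

Consider a leg that starts at time $s$, with velocity $v=2Da$ and robot distribution $\mu_s$ at that time. For $m\in\mathbb Z^2$, put $k_m=(\pi m_1/L_1,\pi m_2/L_2)$. Define $\zeta_m\in\mathbb C^2$ by
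$$(\zeta_m)_l=\begin{cases}a_l+i\pi m_l/L_l,&m_l\neq0,\\ 2a_l,&m_l=0.\end{cases}$$
Thus $\operatorname{Im}\zeta_m=k_m$. We call $m$ *axial* if $m_1m_2=0$.

Let $\lambda(\zeta)=v\cdot\zeta-D\,\zeta\cdot\zeta$ and $\lambda_m=\lambda(\zeta_m)$. The numbers $\lambda_m$ are real and satisfy $\lambda_m=D|k_m|^2+O(1)$. For nonaxial $m$ they equal $D|k_m|^2+D|a|^2$. Finally, in one variable, define
$$\chi_{a,k}(x)=e^{-ax}(k\cos kx+a\sin kx)=e^{-2ax}(e^{ax}\sin kx)' .$$

**Lemma 2.** *On the leg, $y$ is strictly positive on $\overline\Omega$ and*
$$y(x,t)=\sum_{m\in\mathbb Z^2}c_m\,e^{\zeta_m\cdot x-\lambda_m(t-s)} \tag{1}$$
*with bounded coefficients. For nonaxial $m$ and $k=k_m$,*
$$c_m=\int\prod_{l=1}^2\frac{\chi_{a_l,k_l}(x_l)}{L_l(k_l+ia_l)}\,d\mu_s(x). \tag{2}$$
*The series is holomorphic for $x\in\mathbb C^2$ and $\operatorname{Re}t>s$.*

*Proof.* The two coordinates separate. On $(0,L)$, the substitution $y=e^{ax}f$ gives $f_t=D(f''-a^2f)$, with $f'=af$ at both ends. This self-adjoint problem has an orthogonal eigenbasis consisting of $e^{ax}$ and $f_k=k\cos kx+a\sin kx$, for $k\in(\pi/L)\mathbb Z_{>0}$. We have $\|f_k\|^2=L(k^2+a^2)/2$. Writing $f_k(x)$ in exponentials, the transition density from $x'$ to $x$ is
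$$\frac{e^{2ax}}{\int_0^Le^{2a\xi}d\xi}+\sum_{k\in(\pi/L)\mathbb Z\setminus\{0\}}\frac{\chi_{a,k}(x')}{L(k+ia)}\,e^{(a+ik)x-D(a^2+k^2)t}.$$
It is positive on $[0,L]^2$ by the strong maximum principle and Hopf's lemma. Multiply the two transition densities and integrate against $\mu_s$. Holomorphy follows from the quadratic growth of $\lambda_m$. ∎

For $\varphi\in C^2[0,L]$, $k=\pi m/L$ and $\psi=e^{-ax}(\varphi'-2a\varphi)$, two integrations by parts give
$$-k\int_0^L\varphi\,\chi_{a,k}\,dx=\psi(0)-(-1)^m\psi(L)+\int_0^L\psi'\cos kx\,dx. \tag{3}$$

**Lemma 3.** *Let $d_m,\nu_m\in\mathbb C$ satisfy $|d_m|\le Ce^{C|m|}$ and $\nu_m=D|k_m|^2+O(1+|m|)$. If $\sum_m d_me^{-\nu_mt}$ vanishes on an interval in $(0,\infty)$, then $\sum_{m:\nu_m=\nu}d_m=0$ for every $\nu$.*

*Proof.* The sum is holomorphic for $\operatorname{Re}t>0$, so it vanishes for all $t>0$. Group equal exponents. If some group has a nonzero coefficient, let $\rho$ be the least real part among such groups. Multiplying by $e^{\rho t}$ shows that a nontrivial finite sum of purely imaginary exponentials tends to zero as $t\to\infty$. This is impossible, since its mean square is positive. ∎

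We call $h$ *invisible on a leg* if $\langle h,y(\cdot,t)\rangle=0$ throughout that leg. By analyticity, it is enough that this holds on a subinterval.

## 5 Lower Bound for Straight Deployments

Throughout this section, $\Omega$ is rational. We fix $J$ straight deployments with elementary releases and densities $y_1,\dots,y_J$, extended to $\mathbb R^2$ by (1). Here "invisible" means invisible for all $J$ deployments.

### 5.1 Rank Estimates

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Lambda=2L_1\mathbb Z+2iL_2\mathbb Z$, with fundamental domain $\Pi=(0,2L_1)\times(0,2L_2)$. By Poisson summation,
$$\Theta(x,t):=\sum_{m\in\mathbb Z^2}e^{ik_m\cdot x-D|k_m|^2t}=\frac{L_1L_2}{\pi Dt}\sum_{\ell\in\Lambda}e^{-|x+\ell|^2/(4Dt)} .$$

**Lemma 4.** *There are a nonzero real polynomial $Q$, a finite set $\mathcal C\subset\mathbb R^2$ and polynomials $P_{j,\kappa}$ such that*
$$Q(\partial)y_j(x,t)=e^{a^j\cdot x-D|a^j|^2t}\sum_{\kappa\in \mathcal C}P_{j,\kappa}(\partial)\Theta(x-\kappa,t), \tag{4}$$
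*where $2Da^j$ is the velocity of deployment $j$.*

*Proof.* First consider one deployment. The operator $(\partial_1-2a_1)(\partial_2-2a_2)$ annihilates the axial terms in (1). Since $ik_l-a_l=i(k_l+ia_l)$, it replaces each remaining coefficient by $E(k_m)$, where
$$E(k)=-\frac1{L_1L_2}\int\chi_{a_1,k_1}(x_1)\chi_{a_2,k_2}(x_2)\,d\mu .$$
Because $\chi_{a,0}=0$, the result can be written as a sum over all of $\mathbb Z^2$:
$$e^{a\cdot x-D|a|^2t}\sum_mE(k_m)e^{ik_m\cdot x-D|k_m|^2t}.$$

The function $E(k)$ is a combination, with polynomial coefficients, of the four functions $\hat\mu(-a+i\sigma k)$, where $\sigma=\operatorname{diag}(\pm1,\pm1)$. Let $R$ be a common denominator of the rational functions in $\hat\mu$, and put
$$Q(\zeta)=(\zeta_1-2a_1)(\zeta_2-2a_2)\prod_\sigma R\big(-a+\sigma(\zeta-a)\big).$$
In $Q(\partial)y$, the coefficient $E(k)$ is multiplied by $\prod_\sigma R(-a+i\sigma k)$. It therefore becomes a finite sum $\sum_\kappa P_\kappa(ik)e^{-ik\cdot\kappa}$, which gives (4).

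Further differentiation preserves the form (4). The product of the polynomials $Q$ for the individual deployments therefore works for all of them. ∎

Let $\mathbf Y(x)$ denote the $J$-tuple of real functions $t\mapsto Q(\partial)y_j(x,t)$. The next lemma finds large sets of points at which these vectors span a small space.

**Lemma 5.** *For every $\varepsilon>0$ there are*

- *an integer $n$ and a nonempty finite set $B\subset\mathbb C$, with $|\beta|^2=n$ and $\beta\Lambda\subset\Lambda$ for all $\beta\in B$, and*
- *a set $W\subset\mathbb C$ that is a union of $w$ cosets of $\Lambda$, with $1\le w<\infty$,*

*such that, for every $z\in\mathbb C$,*
$$\dim\operatorname{span}\Big\{\mathbf Y\Big(\frac{z+b}{\beta}\Big):\beta\in B,\ b\in W\Big\}\le\varepsilon\, nw|B| .$$

*Proof.* Write $L_2^2/L_1^2=n_1/n_2$ with positive integers $n_1,n_2$, and let $\omega=i\sqrt{n_1n_2}$. Then $\omega L_1=in_2L_2$ and $\omega\, iL_2=-n_1L_1$, so $\mathbb Z[\omega]\Lambda\subset\Lambda$.

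The primes of the form $X^2+n_1n_2Y^2$ have positive Dirichlet density [14, Theorem 9.12], so the sum of their reciprocals diverges. Let $d$ bound the degrees of the $P_{j,\kappa}$. We can choose a finite set $\mathcal P$ of such primes with
$$2J(d+1)^2\prod_{p\in\mathcal P}\Big(1-\frac1{2p}\Big)\le\varepsilon. \tag{5}$$

Write $p=\gamma_p\bar\gamma_p$ with $\gamma_p\in\mathbb Z[\omega]$. Let $n=\prod_{p\in\mathcal P}p$, and let $B$ consist of the products $\beta=\prod_p\beta_p$ with $\beta_p\in\{\gamma_p,\bar\gamma_p\}$. These products are distinct. Otherwise a nonempty subproduct would be real, hence an integer, while its square would be squarefree and greater than one. Thus $n|B|=\prod_p2p$.

The lattice $\beta_p\Lambda$ has index $p$ in $\Lambda$ and contains $\beta\Lambda$, which has index $n$. Hence $\beta\Lambda=\bigcap_p\beta_p\Lambda$. The indicator of a coset of $\beta\Lambda$ in $\Lambda$ is therefore a product of indicators of cosets of the $\beta_p\Lambda$.

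For each $p$, the $2p$ coset indicators of $\gamma_p\Lambda$ and $\bar\gamma_p\Lambda$ span a space of dimension at most $2p-1$, because both families sum to $1$. Consequently, the coset indicators of all the lattices $\beta\Lambda$ lie in one space $\mathcal E$ of bounded functions on $\Lambda$, with
$$\dim\mathcal E\le\prod_p(2p-1).$$

Next, let $G\subset\mathbb C/\Lambda$ consist of $0$ and the points $-\beta\kappa$, for $\beta\in B$ and $\kappa\in\mathcal C$. Its $q$-fold sumset $G_q$ has at most $(q+1)^{|G|}$ elements, so $|G_{q+1}|\le2|G_q|$ for some $q$. Let $W$ and $W'$ be the preimages in $\mathbb C$ of $G_q$ and $G_{q+1}$. Then $W'$ consists of at most $2w$ cosets, and it contains every $W-\beta\kappa$.

Fix $z$, and put $g_t(\xi)=\frac{L_1L_2}{\pi Dt}e^{-|\xi|^2/(4nDt)}$. Let $\mathcal V$ be the span of the functions
$$t\mapsto\sum_{\ell\in\Lambda}\phi(\ell)\,(\partial^\alpha g_t)(z+b'+\ell),$$
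where $\phi\in\mathcal E$, $|\alpha|\le d$, and $b'$ runs through representatives of $W'/\Lambda$. Then
$$\dim\mathcal V\le2w(d+1)^2\prod_p(2p-1).$$

Since $|\beta|^2=n$, we have
$$\Theta(x-\kappa,t)=\sum_{\ell\in\beta\Lambda}g_t(\beta x-\beta\kappa+\ell).$$
Take $x=(z+b)/\beta$, and write $b-\beta\kappa=b'+\ell_0$ with $\ell_0\in\Lambda$. The arguments of $g_t$ become $z+b'+\ell$, with $\ell$ in the coset $\ell_0+\beta\Lambda$. By the chain rule, all spatial derivatives of $\Theta(x-\kappa,\cdot)$ of order at most $d$ belong to $\mathcal V$ at this $x$.

By (4), the $j$th component of $\mathbf Y(x)$ lies in $e^{-D|a^j|^2t}\mathcal V$. The dimension in the statement is thus at most $J\dim\mathcal V$, and (5) completes the proof. ∎

### 5.2 Existence of Indistinguishable Regions

**Lemma 6.** *For every $\delta>0$ there is $\eta>0$ with the following property. Every open set $A\subset\Omega$ with $|A|\ge\delta$ supports a real invisible function $h\in C_c^\infty(A)$ with $|h|\le1$ and $\|h\|_{L^2}\ge\eta$.*

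*Proof.* Apply Lemma 5 with $\varepsilon=\delta/(2|\Pi|)$, and put $N=nw|B|$. For $\iota=(\beta,b)\in B\times W$, write $x_\iota(z)=(z+b)/\beta$. Let $I(z)=\{\iota:x_\iota(z)\in A\}$.

We first find many $z$ for which $I(z)$ is large. The set $\beta A$ lies in a fundamental domain of $\beta\Lambda$, so it contains at most $nw$ points of $z+W$. Thus $|I(z)|\le N$. Also,
$$\int_\Pi|I(z)|\,dz=\sum_{\beta\in B}w|\beta A|=N|A|\ge N\delta .$$
The set $Z=\{z\in\Pi:|I(z)|>\varepsilon N\}$ therefore has measure at least $\delta/2$.

Next, let $I$ be any finite index set with $|I|>\varepsilon N$. There is a real-analytic map $e^I:\mathbb R^2\to\mathbb R^I$, not identically zero, such that
$$\sum_{\iota\in I}e^I_\iota(z)\,\mathbf Y(x_\iota(z))=0\qquad\text{for all }z. \tag{6}$$
To see this, regard the $\mathbf Y(x_\iota(z))$ as columns of a matrix with rows indexed by $(j,t)$. Its entries are analytic in $z$, and its maximal rank is less than $|I|$. Choose a largest minor that is not identically zero, add one column, and take the cofactors.

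There are only countably many sets $I$. Hence, for almost every $z_0\in Z$, the vector $e^{I(z_0)}(z_0)$ is nonzero and the points $x_\iota(z_0)$ are distinct. On every sufficiently small closed disc $\Delta\subset\Pi$ centered at $z_0$, we can normalize $e^{I(z_0)}$ to a smooth unit vector $e(z)$. We can also require that the sets $x_\iota(\Delta)$, for $\iota\in I(z_0)$, be disjoint subsets of $A$. Vitali's covering theorem gives finitely many disjoint discs of this kind with total area at least $\delta/4$.

We now build an invisible function for each disc. Let $q=\deg Q$, and let $Q_q$ be the leading homogeneous part of $Q$. Choose $\xi\neq0$ and constants $C_\pm$, depending only on $Q$ and $B$, such that
$$0<C_-\le|Q_q(\bar\beta\xi)|\le C_+\qquad(\beta\in B).$$
Take $\psi\in C_c^\infty(\operatorname{int}\Delta)$ with $|\psi|\le1$ and $\int\psi^2>|\Delta|/2$. Define
$$f(x_\iota(z))=\rho^{-q}e_\iota(z)\psi(z)\cos(\rho\,\xi\cdot z)\qquad(z\in\Delta,\ \iota\in I(z_0)),$$
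and let $f=0$ elsewhere. Every map $x_\iota$ has Jacobian $1/n$, so (6) gives $\int f\,\mathbf Y\,dx=0$. Integration by parts shows that $h_\Delta=Q(-\partial)f$ is invisible.

As $\rho\to\infty$,
$$h_\Delta(x_\iota(z))=(-1)^qQ_q(\bar\beta\xi)\,e_\iota(z)\psi(z)\cos^{(q)}(\rho\,\xi\cdot z)+O(1/\rho).$$
For large $\rho$ we therefore have
$$|h_\Delta|\le2C_+,\qquad \|h_\Delta\|_{L^2}^2\ge C_-^2|\Delta|/(4n).$$

It remains to add these functions. For given $x$ and $\beta$, at most $w$ elements $b\in W$ satisfy $\beta x-b\in\Pi$. Since the discs are disjoint, at most $w|B|$ of the functions $h_\Delta$ are nonzero at $x$. Averaging over all choices of signs shows that some choice satisfies
$$\Big\|\sum_\Delta\pm h_\Delta\Big\|_{L^2}^2\ge\sum_\Delta\|h_\Delta\|_{L^2}^2\ge \frac{C_-^2\delta}{16n}.$$
Divide this sum by $2C_+w|B|$. None of the constants depends on $A$. ∎

**Theorem 7.** *Let $\Omega$ be rational, and fix finitely many straight deployments with elementary releases. Let $U\subset\Omega$ be a nonempty open set.*

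*(a) For every continuous $H:U\to[0,1]$, extended by zero, there is a measurable region $\Gamma\subset U$ that has the same data as $H$ in every deployment, for all $t>0$.*

*(b) There is a measurable region $\Gamma\subset U$ that has the same data as $U\setminus\Gamma$. Consequently, every reconstruction from these data has worst-case $L^1$ error at least $|U|/2$ over regions in $U$.*

The bound in (b) is attained by ignoring the data and returning the constant $1/2$ on $U$.

*Proof.* For continuous $F:U\to[-1,1]$, consider the real invisible functions $h\in C_c^\infty(U)$ with $|F|+|h|\le1$. Choose one, $h_F$, whose $L^2$ norm is at least half the supremum of their norms. Lemma 6 gives
$$\big|\{|F|<1-\delta\}\big|\ge\delta\quad\Longrightarrow\quad\|h_F\|_{L^2}\ge\delta\,\eta(\delta)/2. \tag{7}$$

Let $F_0=2H-1$ and $F_{j+1}=F_j+\sigma_jh_{F_j}$, where the $\sigma_j$ are independent fair signs. Then $|F_j|\le1$, and the increments are orthogonal in $L^2(\mathbb P\times dx)$. Hence
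$$\sum_j\mathbb E\|h_{F_j}\|_{L^2}^2\le|U|,$$
and $F_j$ converges in $L^2(\mathbb P\times dx)$.

We can therefore fix a realization in which $\|h_{F_j}\|_{L^2}\to0$ and a subsequence of $F_j$ converges in $L^2(U)$ to some $F$. By (7), $|F|=1$ almost everywhere. Invisibility passes to $L^2$ limits, so $F-F_0$ is invisible. The region $\Gamma=\{F=1\}$ proves (a).

For (b), take $H=1/2$. Then $H_\Gamma-H_{U\setminus\Gamma}$ is invisible. Its $L^1$ norm is $|U|$, so the triangle inequality gives the error bound. ∎

**Remark 8.** Rationality is necessary, by the classical argument of [6]. If $L_1^2/L_2^2$ is irrational, the Neumann eigenvalues are simple. Take $v=0$, and release the robots at a point $x^0$ with both $x^0_l/L_l$ irrational. No eigenfunction vanishes at $x^0$, so Lemma 3 recovers every cosine coefficient of $H$.

## 6 Identifiability for Deployments with Turns

In this section $\Omega$ is any rectangle.

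### 6.1 Propagation of Invisibility through a Turn

Immediately after a turn, the walls have an effect on the interior that vanishes to infinite order. The density there looks like the old solution viewed from a moving frame. The next lemma exploits this.

**Lemma 9.** *Let a turn $u$ separate two consecutive legs. Let $h$ be an interior distribution, possibly complex, that is invisible on the later leg.*

*(a) If $u$ is nonresonant, then every derivative of $h$ is invisible on the earlier leg.*

*(b) For any $u$, there is a nonzero polynomial $P$, independent of $h$, such that $(u\cdot\nabla)^qP(\partial)h$ is invisible on the earlier leg for all $q\ge0$.*

*Proof.* Let the earlier leg be $(s,\tau)$, with velocity $v$. Let $Y$ be its series (1), which is defined for all $x$ and all $t>s$. Put
$$\tilde y(x,t)=Y(x-(t-\tau)u,\,t).$$
This function solves $\partial_t\tilde y=D\Delta\tilde y-(v+u)\cdot\nabla\tilde y$, and it agrees with $y$ at time $\tau$.

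Define $z=y-\tilde y$ on the later leg and $z=0$ for $t\le\tau$. Since $z$ is continuous in time with values in $L^2(\Omega)$, it solves the same equation distributionally in $\Omega$ across $t=\tau$. This is the heat equation in a moving frame, so $z$ is smooth in the interior.

Let $G(t)=\langle h,\tilde y(\cdot,t)\rangle$. On the later leg, $G(t)=-\langle h,z(\cdot,t)\rangle$. All derivatives of $G$ therefore vanish at $\tau$. Since $G$ is analytic on $(s,\infty)$, it vanishes identically.

Expanding $G$ by (1) gives
$$\sum_mc_m\hat h(\zeta_m)\,e^{(\tau-s)u\cdot\zeta_m}e^{-\nu_m(t-s)}=0,\qquad \nu_m=\lambda_m+u\cdot\zeta_m .$$
Partition $\mathbb Z^2$ into classes on which $\nu_m$ is constant. The numbers $\hat h(\zeta_m)$ grow at most polynomially, so Lemma 3 gives, for every class $S$,
$$\sum_{m\in S}c_m\hat h(\zeta_m)\,e^{(\tau-s)u\cdot\zeta_m}=0. \tag{8}$$

If $u$ is nonresonant, the numbers $\operatorname{Im}\nu_m=u\cdot k_m$ are distinct. Hence $c_m\hat h(\zeta_m)=0$ for all $m$, which proves (a).

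For (b), let $\Phi(\zeta)=(\lambda(\zeta),u\cdot\zeta)$. If $m$ and $m'$ lie in the same class, then, because the $\lambda_m$ are real,
$$\Phi(\zeta_m)-\Phi(\zeta_{m'})=(-\rho,\rho),\qquad\rho=u\cdot\operatorname{Re}(\zeta_m-\zeta_{m'}).$$
Only finitely many values of $\rho$ can occur, and $\rho=0$ if both indices are nonaxial.

Consider the classes that contain an axial index. On these classes, the values $\Phi(\zeta_m)$ lie in finitely many translates of the images under $\Phi$ of the complex lines $\zeta_1=2a_1$ and $\zeta_2=2a_2$. Each image is contained in an algebraic curve. Thus some nonzero polynomial $p$ vanishes at all these values. The Jacobian of $\Phi$ is $\det(v-2D\zeta,u)$, which is not identically zero. Hence $P(\zeta)=p(\Phi(-\zeta))$ is a nonzero polynomial.

On the earlier leg, the data of $(u\cdot\nabla)^qP(\partial)h$ are
$$\sum_m(-u\cdot\zeta_m)^q\,p(\Phi(\zeta_m))\,c_m\hat h(\zeta_m)\,e^{-\lambda_m(t-s)} .$$
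A class that contains an axial index contributes zero, by the choice of $p$. On any other class, both $\lambda_m$ and $u\cdot\zeta_m$ are constant, so its contribution vanishes by (8). ∎

### 6.2 Uniqueness for Interior Regions

We call a leg *rich* if $c_m\ne0$ for all $m$ in a set $M_1\times M_2$, where each $M_l\subset\mathbb Z\setminus\{0\}$ contains at least one of any two consecutive integers of sufficiently large modulus.

**Lemma 10.** *The first leg after any point release is rich. For an arbitrary release, every leg that begins with an oblique turn is rich.*

*Proof.* For a point release, (2) is a product, and we can treat one coordinate $x^0\in[0,L]$ at a time. If $x^0$ is an endpoint, then $\chi_{a,k}(x^0)\ne0$ for all nonzero $k\in(\pi/L)\mathbb Z$. Otherwise, $\chi_{a,k}(x^0)=0$ implies $|\cos kx^0|\le|a/k|$. If this holds at both $k$ and $k+\pi/L$, then $|\sin(\pi x^0/L)|=O(1/|k|)$. That is impossible for large $|k|$.

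Now let the leg begin at time $\tau$ with an oblique turn $u$, and let its velocity be $2Da$. Put
$$\Psi=e^{-a\cdot x}(\partial_1-2a_1)(\partial_2-2a_2)\,y(\cdot,\tau).$$
Apply (3) in both variables, followed by the Riemann–Lebesgue lemma. As $|m_1|$ and $|m_2|$ both tend to infinity through odd values, with $k=k_m$,
$$k_1k_2\int_\Omega y(x,\tau)\chi_{a_1,k_1}(x_1)\chi_{a_2,k_2}(x_2)\,dx\longrightarrow\sum_{\text{corners }x}\Psi(x).$$

The function $y(\cdot,\tau)$ is smooth on $\overline\Omega$ and satisfies the boundary conditions of the previous leg. Thus $(\partial_l-2a_l)y=-u_ly/D$ on the two walls normal to the $l$th axis. Differentiating along a wall shows that, at each corner,
$$\Psi=e^{-a\cdot x}\,u_1u_2\,y/D^2 .$$
These four numbers are nonzero and have the same sign. We can take $M_1=M_2$ to be the odd integers of sufficiently large modulus. ∎

**Lemma 11.** *If an interior distribution $h$ and all its derivatives are invisible on a rich leg, then $h=0$.*

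*Proof.* Lemma 3 gives $\sum_{\lambda_m=\lambda}c_m\hat h(\zeta_m)\zeta_m^\alpha=0$ for every $\lambda$ and every multi-index $\alpha$. Each sum is finite and the $\zeta_m$ are distinct. Polynomial interpolation therefore yields $c_m\hat h(\zeta_m)=0$ for all $m$.

Let $x^*$ be the center of $\Omega$, and put $F(\xi)=e^{-i\xi\cdot x^*}\hat h(a+i\xi)$. This entire function vanishes on $(\pi/L_1)M_1\times(\pi/L_2)M_2$. Since $h$ is interior, there are constants $\ell_l<L_l/2$ with
$$|F(\xi)|\le C(1+|\xi|)^C\exp\big(\ell_1|\operatorname{Im}\xi_1|+\ell_2|\operatorname{Im}\xi_2|\big).$$

Suppose that a nonzero entire function of $\xi_l$ alone has this growth and vanishes on $(\pi/L_l)M_l$. Its zero counting function satisfies $n(\rho)\ge L_l\rho/\pi-O(1)$. Jensen's formula, however, gives
$$\int_1^R\frac{n(\rho)}{\rho}\,d\rho\le\frac{2\ell_l}{\pi}R+O(\log R).$$
This contradicts $2\ell_l<L_l$. Applying this fact first in $\xi_1$ and then in $\xi_2$ gives $F=0$. ∎

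**Theorem 12.** *Let $0\le j<j'\le r$, and assume the following.*

*(i) Either $j=0$ and the release is a point mass, or $j\ge1$ and $u^j$ is oblique.*

*(ii) The turns $u^{j+1},\dots,u^{j'}$ include a nonresonant turn or two linearly independent turns.*

*Then two interior functions in $L^2(\Omega)$ whose data agree on any time interval within leg $j'$ are equal.*

*Proof.* Their difference $h$ is invisible on leg $j'$. Apply Lemma 9 successively at the turns $u^{j'},\dots,u^{j+1}$. The operators involved commute and do not depend on the distribution to which they are applied.

We obtain a nonzero polynomial $P$ such that $P(\partial)h$ is invisible on leg $j$. It remains invisible after any number of differentiations along the directions of these turns, and along all directions if one of the turns is nonresonant. By (ii), all derivatives of $P(\partial)h$ are invisible on leg $j$.

That leg is rich by (i) and Lemma 10, so Lemma 11 gives $P(\partial)h=0$. The entire function $\hat h$ then satisfies $P(-\zeta)\hat h(\zeta)=0$, and hence $h=0$. ∎

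### 6.3 Uniqueness up to the Boundary

Lemma 9 requires a gap between the region and the walls. To remove the gap, we use turns that change only one component of the velocity.

Let the release be supported on a line $x_2=x_2^0$ with $x_2^0/L_2$ irrational; a point release on this line is allowed. Use three legs with velocities $v^j=(2D\alpha_j,0)$, where $\alpha_0\ne\alpha_1$ and $\alpha_1\ne\alpha_2$. The density is then a product $y=p(x_1,t)q(x_2,t)$ of probability densities. We require that
$$p(0,t_j)\neq e^{-\alpha_jL_1}p(L_1,t_j),\qquad j=1,2. \tag{9}$$
Given the earlier legs, this excludes just one value of $\alpha_j$.

**Theorem 13.** *For such a deployment, the data on the last two legs determine every $H\in L^2(\Omega)$.*

*Proof.* Let $h\in L^2(\Omega)$ be invisible on both legs. In this proof, $m,n\ge0$ are integers, $k_m=\pi m/L_1$ and $l_n=\pi n/L_2$. We have
$$q=\sum_nb_ne^{-Dl_n^2t}\cos l_nx_2 .$$
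The $b_n$ are bounded, and they are nonzero because $x_2^0/L_2$ is irrational.

Fix $j\in\{1,2\}$, and write $\alpha=\alpha_j$. On leg $j$, the proof of Lemma 2 gives $p=\sum_md_me^{-\omega_m(t-t_j)}\phi_m$. Here $\phi_0=e^{2\alpha x}$ and $\omega_0=0$, while for $m\ge1$,
$$\phi_m=\frac{(e^{\alpha x}\sin k_mx)'}{k_m},\qquad\omega_m=D(\alpha^2+k_m^2),\qquad d_m=\frac{2k_m}{L_1(k_m^2+\alpha^2)}\int_0^{L_1}p(x,t_j)\chi_{\alpha,k_m}\,dx .$$
The $d_m$ and $\phi_m$ are uniformly bounded. At time $t_j$ we have $p'-2\alpha p=2(\alpha_{j-1}-\alpha)p$ at both endpoints. By (3), (9) and the positivity of $p$, there is $c>0$ with $|d_m|\ge cm^{-2}$ for all large $m$.

Put $h_n(x_1)=\int h\cos l_nx_2\,dx_2$ and $h_{mn}=\int h_n\phi_m\,dx_1$. The numbers $h_{mn}$ are bounded. Grouping equal exponents as in Lemma 3, we obtain, for every $\lambda$,
$$\sum_{\omega_m+Dl_n^2=\lambda}d_m\,b_n\,e^{-Dl_n^2t_j}\,h_{mn}=0. \tag{10}$$

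Fix $n$, let $m$ be large, and let $(m',n')$ be another pair in the same sum. Then $m'\ne m$. We cannot have $m'>m$, because $\omega_{m+1}-\omega_m>Dl_n^2$. Thus $m'<m$, and
$$Dl_{n'}^2\ge\omega_m-\omega_{m-1}\ge D\pi^2m/L_1^2 .$$
There are at most $m$ such pairs. Equation (10) therefore implies
$$|h_{mn}|\le C_n\,m^3\exp(-D\pi^2t_jm/L_1^2).$$

It follows that
$$S_j(x)=-\frac2{L_1}\sum_{m\ge1}k_mh_{mn}\sin k_mx$$
is real-analytic and periodic on $\mathbb R$. If $F'=e^{-\alpha x}S_j$, integration by parts gives $\int_0^{L_1} F\phi_m\,dx=h_{mn}$ for all $m\ge1$. The functions $e^{-\alpha x}\phi_m$, for $m\ge0$, form an orthogonal basis. Hence $e^{\alpha x}(h_n-F)$ is a multiple of $e^{-\alpha x}\phi_0$, which means that $h_n-F$ is constant.

Using both legs, we obtain
$$h_n'=e^{-\alpha_1x}S_1=e^{-\alpha_2x}S_2\qquad\text{on }(0,L_1).$$
The second equality extends to $\mathbb R$ by analyticity. Since $S_1$ and $S_2$ have period $2L_1$ and $\alpha_1\ne\alpha_2$, both vanish. Thus every $h_n$ is constant.

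Because $\int p\,dx_1=1$, the data now equal $\sum_nb_nh_ne^{-Dl_n^2t}$. These exponents are distinct, so $h_n=0$ for all $n$, and $h=0$. ∎

## 7 Consequences and Discussion

We can now answer Problem 1 for interior regions.

**Corollary 14.** *Let $\Omega$ be a square or any other rational rectangle.*

*(a) For each point release, the least number of turns in a schedule that distinguishes all interior regions is one.*

*(b) The least number of turns in a schedule that does so for every release is two.*

*Proof.* Theorem 12 with nonresonant turns gives both upper bounds. Theorem 7, with $U$ an interior disc, gives the lower bound in (a).

For (b), take a schedule with at most one turn, and use the release with density proportional to $e^{v^0\cdot x/D}$. This release is elementary and is stationary during the first leg. Up to a time shift, each leg is therefore part of a straight deployment from this release, and Theorem 7 applies. ∎

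The axis-parallel lawnmower schedule repeats the velocities $(V,0)$, $(0,V')$, $(-V,0)$, $(0,V')$, where $V,V'>0$. We call its horizontal legs *sweeps*.

**Corollary 15.** *Consider this schedule in any rectangle, with any speeds and leg durations. For every release, the data on any time interval within the third sweep distinguish all interior regions. For a point release, the second sweep already suffices.*

*Proof.* The first four turns are $(-V,V')$, $(-V,-V')$, $(V,V')$ and $(V,-V')$. All are oblique. The first two are linearly independent, and so are the last two. Apply Theorem 12 with $(j,j')=(1,4)$ or $(0,2)$, respectively. ∎

Some restriction on the release is necessary in Theorem 7. The density at the moment of a nonresonant turn that follows a point release can itself be used as a release. By Theorem 12, the ensuing straight deployment distinguishes all interior regions. In the same way, starting the deployment of Theorem 13 at time $t_1$ gives a smooth release for which one turn determines every $H\in L^2(\Omega)$.

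All these results concern the exact macroscopic data of [1]. They give no stability estimate, and the lower bound does not cover correlations within the record of an individual robot. The regions constructed in Theorem 7 are measurable, as [1] permits, and we make no claim about the regularity of their boundaries.

## 8 Conclusion

We have found the number of turns that a diffusing ensemble needs in order to map interior regions of a square. Any finite family of straight deployments with elementary releases confuses two regions that partition a prescribed disc. One generic turn removes all ambiguity among interior regions after a point release, and two turns are necessary and sufficient for a schedule that works with every release. The lawnmower path therefore has a uniqueness guarantee for interior regions, and that guarantee comes from its turns.

Two questions remain for future work. We do not know whether the lawnmower path, or a single turn after a point release, distinguishes regions that touch the walls of a square. We also do not know whether the regions in Theorem 7 can be chosen with finite perimeter.
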